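# Long Uncrossed Tours of Knights and Other Leapers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix relatively prime integers 1 ≤ p < q. The longest uncrossed tour of a (p,q)-leaper on the n×n board omits Θ(n) of the accessible squares if p = 1 or q − p ≤ 2, and Θ(n log n) otherwise. The logarithm of the number of tours that omit δ squares is Θ(δ log(n²/δ)) in the first case, which includes the knight, and Θ(δ) in the second. These counts hold when δ is at least a large constant times its minimum and at most half the number of accessible squares.

A knight that may never cross its own track would seem to need a great deal of empty space. Dawson [2] asked in 1930 how far it can travel on the chessboard, and Yarbrough [11] later took up the puzzle. Knuth [6] made it the largest test of his method for estimating backtrack trees, counting about three billion partial tours, none longer than 35 moves. He also observed that the empty space is negligible on large boards, where there are uncrossed tours of n² − O(n) moves (see [6], which refers to [5]).

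Is this last fact peculiar to the knight? We shall ask the same question about the (p,q)-*leaper*, which moves p squares along one axis and q along the other. The camel (1,3), giraffe (1,4), zebra (2,3), and antelope (3,4) all turn out to behave like the knight. But the (2,5)-leaper, and most others, must omit on the order of n log n squares, and this order can be attained.

The same methods tell us about the number N_k of nodes on level k of the backtrack tree. Knuth noted that the graph of log N_k is usually shaped like a bell, and he tabulated N_k for the knight on the 8×8 board. We shall determine the curve to within constant factors, except very near its right end. Here a logarithm appears for exactly those leapers that escape it in the first problem.

Earlier work on uncrossed tours has mostly concerned particular boards, as in the records collected by Jelliss [3], or boards of small fixed width, as in Kisman's computations [4]. We know of no earlier superlinear bound on the omitted squares, and of no asymptotic count of long uncrossed tours even for the knight. (When crossings are allowed, Beluhov [1] has shown that no square need be omitted if p + q is odd and n is large and even. The families p = 1 and q = p + 1 were the first to be understood in that theory; see [1], [7].)

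Section 1 compares two examples, and Section 2 sets up the notation. Section 3 studies the turns of a long tour, and Section 4 proves the n log n lower bound. Matching tours are constructed in Section 5 and counted in Section 6. Section 7 lists some questions that remain.

## 1. Two examples.

Let a knight travel to the right forever, choosing (1,2) or (1,−2) at each move. The vertical translates of its path do not cross, and together they visit every square. Thus knights can fill a region completely while turning as often as they please.

The (2,5)-leaper can also fill a region, by repeating the move (2,5) along each of the lines 5x − 2y = constant. But a move in any other direction changes 5x − 2y by ±20, ±21, or ±29. A leaper that turns must therefore jump over at least 19 neighboring lines, and all of them must already have been vacated.

This suggests that a thick bundle of lines can be dismantled only from its sides. Close to the edge of the board there is no room for that, so the bundles must become thinner as the edge is approached. We shall see that there are at least on the order of n/y irregularities per row at distance y from the edge, and the sum of n/y will supply the logarithm.

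## 2. The general leaper.

Let 1 ≤ p < q be relatively prime. The eight vectors (±p,±q) and (±q,±p) are called *moves*. They generate a lattice Λ of index κ in Z². If p + q is odd then κ = 1; otherwise κ = 2, and Λ consists of the vectors with even coordinate sum.

We represent squares by their centers, so the board is a square Q of side n − 1 with integer corners. A tour stays in one coset of Λ, and by translating the board we may assume that this coset is Λ itself. The *accessible* squares form the set B = Q ∩ Λ, whose size is b = n²/κ + O(1). Throughout the paper n is large, and implied constants depend only on p and q.

A *tour* is a sequence of k + 1 points of B, consecutive points differing by a move, whose k edges form a simple arc. Its *deficiency* is δ = b − k, so it omits δ − 1 accessible squares. A *reentrant tour* is a simple closed polygon of the same kind; deleting one edge makes it a tour through the same points.

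Let us call the leaper *supple* if p = 1 or q − p ≤ 2, and *stiff* otherwise. For u, w in Λ let [u,w] denote the integer det(u,w)/κ. If u and u′ are nonparallel moves, |det(u,u′)| is q² − p², 2pq, or p² + q². Hence

  |[u,u′]| ≥ 3 for every leaper;  (1)

  |[u,u′]| > p + q for every stiff leaper.  (2)

A vector r in Λ is a *rung* if [r,e] = [r,e′] = 1 for two different moves e and e′. The vector (0,1) played this role for the knight in Section 1.

**Lemma 1.** *The vectors (±κ,0) and (0,±κ) are rungs if p = 1, the vectors (±1,±1) are rungs if q − p ≤ 2, and there are no other rungs. For each rung r there is just one pair of moves with [u,r] = [r,u′] = 1, and no move lies strictly inside the angle between u and u′.*

*Proof.* Suppose [r,e] = [r,e′] = 1 with e ≠ e′. Then r is primitive in Λ, and e − e′ = mr where m = [e,e′]. If e and e′ were perpendicular, we would have

  2(p² + q²) = m²|r|² ≥ (p² + q²)²/κ,

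which is false since p² + q² ≥ 5. So e′ is the mirror image of e in an axis or a diagonal, and r is one of the eight vectors listed.

The brackets of r with the moves are ±p and ±q when r lies along an axis, and ±(q ± p)/κ when it lies along a diagonal. The value 1 occurs just when p = 1 or q − p = κ, respectively, and the latter condition is equivalent to q − p ≤ 2. Up to rotation, the pairs are u = (1,q), u′ = (−1,q) for r = (0,κ), and u = (q,p), u′ = (p,q) for r = (1,1). ∎

## 3. A simple count of the turns.

Suppose that a tour joins A to A + u and to A + u′. We call A *straight* if u′ = −u. Otherwise A is a *turn*, and we name the moves so that [u,u′] > 0. A turn is a *hinge* with rung r if [u,r] = [r,u′] = 1 for some r in Λ. By Lemma 1, stiff leapers have no hinges.

**Theorem 1.** *Every tour has deficiency δ ≥ n, and at most 6δ − 6 of its turns are not hinges.*

*Proof.* An edge of the tour contains no lattice points except its ends. Therefore we can extend the tour to a triangulation of the convex hull of B in which every point of B is a vertex. Euler's formula says that there are 2b − b₀ − 2 triangles, where b₀ ≥ 2n − 2 points lie on the boundary of the hull.

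Two sides of an empty lattice triangle have bracket ±1, so by (1) no triangle has two sides in the tour. Each edge of the tour belongs to two triangles, since the sides of the hull are horizontal, vertical, or diagonal. Call a triangle *blank* if it has no side in the tour. The number of blank triangles is

  2δ − b₀ − 2,  (3)

and it follows that δ ≥ n. It remains to show that a turn A which touches no blank triangle is a hinge.

Let u = x₀, x₁, …, x_m = u′ be the edges of the triangulation that leave A within the angle from u to u′. Thus [x_{i−1},x_i] = 1 and m ≥ 2. Put e₁ = −u, e_m = u′, and e_i = x_i − x_{i−1} for 1 < i < m. Every e_i is a move, because none of these m triangles is blank and A has only two edges in the tour. Furthermore

  [x_i,e_i] = [x_i,e_{i+1}] = 1, for 1 ≤ i < m.  (4)

Call i a *change* if e_{i+1} ≠ e_i. In that case x_i is a rung, and e_{i+1} is the mirror image of e_i in the line perpendicular to x_i. There is at least one change, since −u ≠ u′. If there is exactly one, (4) says that A is a hinge.

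If i < j are consecutive changes, then x_j − x_i = (j − i)e_j is parallel to neither an axis nor a diagonal. Two rungs in Lemma 1 have such a difference only when they make an angle of 135°. The angle from u to u′ is less than 180°, so there are exactly two changes. But then e_m is obtained from e₁ by reflections in two lines that meet at 45°. Hence u and u′ make a right angle, which cannot contain an angle of 135°. ∎

Hinges can be numerous, but they come in rows.

**Lemma 2.** *If A is a hinge with rung r, then A + r belongs to B. It is either unvisited, or an end of the tour, or another hinge with rung r.*

*Proof.* We have u + u′ = [u,u′]r. By (1), A + r lies inside the triangle A, A + u, A + u′, and |r| < 2|u|/3.

Suppose the tour leaves A + r by a move w other than u or u′. Then w lies outside the angle between u and u′, so [u,w] ≤ −3 or [w,u′] ≤ −3. Consequently r + τw reaches one of the two rays bounding that angle for some 0 < τ ≤ 1/3. Since |r + τw| < |u|, the new edge meets one of the edges at A, a contradiction. ∎

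## 4. An obstruction for stiff leapers.

Given a tour, let us call a point of Λ a *flaw* if it is not straight. In particular, all points off the board are flaws. The *window* W(A) of a point A = (x,y) of Λ consists of the points (x′,y′) of Λ with

  |x′ − x| ≤ q and 1 ≤ y′ − y ≤ q.

**Lemma 3.** *Suppose that the leaper is stiff and W(A) contains no flaw. Then the tour passes through all points of W(A) in parallel directions, and A is either an end of the tour or straight in the same direction.*

*Proof.* Let A′ and A″ be points of W(A) whose coordinates differ by at most 1. If they are straight in nonparallel directions u and u′, write A″ − A′ = su + tu′. Cramer's rule and (2) give |s| < 1 and |t| < 1, so the tour crosses itself at A′ + su. The window is connected by such small steps; hence it has a single direction u = (u_x,u_y), where we may take u_y to be p or q.

The point A + u is in the window, so the tour joins it to A. Suppose that A also has an edge to A + u′, with u′ not parallel to u. Let

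  P = A + u′/|[u,u′]|.

By (2), each coordinate of P differs from that of A by less than 1. Since [u, P − A] = ±1, the line through P parallel to u contains points of Λ, at intervals of u. None of them is in the row of A, because [u,(jκ,0)] = −ju_y and u_y ≥ 2.

Let Z be the lowest of these points above the row of A. Then Z − u is below that row, and P lies strictly between Z − u and Z. It follows that Z is in W(A). Thus the edge from Z − u to Z belongs to the tour, and it crosses the edge from A to A + u′ at P. This contradiction completes the proof. ∎

**Theorem 2.** *Every tour of a stiff leaper has deficiency*

  δ ≥ (n ln n)/(126q²) − O(n).  (5)

*Proof.* Number the rows and columns of the board from 1 to n, starting at the lower left. Row 0 contains at least n/6 − 1 points of Λ in the columns n/3 < x ≤ 2n/3, and all of them are flaws. By Lemma 3 we can start at any of these points and pass repeatedly from a flaw to a flaw in its window, stopping only at an end of the tour.

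For 1 ≤ j ≤ n/(3q²), let band j consist of rows (j − 1)q + 1 through jq. Follow each chain until it stops or enters band j; it cannot jump over the band. This takes at most jq steps, so the chain moves at most jq² columns and stays on the board after its first step.

A given point can therefore be reached from at most 3jq² starting points. Allowing for the two ends of the tour, we conclude that band j contains at least

  (n/6 − 1)/(3jq²) − 2

flaws. Summing on j gives at least (n ln n)/(18q²) − O(n) flaws on the board.

On the other hand there are δ − 1 unvisited points, two ends, and at most 6δ − 6 turns. So there are fewer than 7δ flaws on the board. ∎

## 5. Constructing long tours.

Our plan is to cut the board into thin pieces, fill each piece with long narrow loops, and connect the loops by a path that runs between the pieces. (Joining cycles by exchanging a pair of edges is a standard device for ordinary tours [1]. Our concern will be to leave room for it.)

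Fix two nonparallel moves v₁ and v₂. Their integer combinations divide the plane into closed parallelograms, indexed by pairs of integers. Call such a cell a *room* if both indices are even, and a *door* if exactly one is even. Each door connects two rooms. If some rooms and doors form a finite tree, the outline of their union is a simple closed polygon made of moves.

The *territory* of a room is the concentric parallelogram with sides twice as long. Territories tile the plane, and their diameter is at most R = 2(|v₁| + |v₂|). Let Q′ be the square that remains when a border of width R is removed from Q.

A *frame* is a basis (v,r) of Λ with v equal to v₁ or v₂, together with numbers γ and D. Either γ = 0 and D = 1, when we call the frame *flat*; or v + Dr is a move and 0 < γ < D. The point sv + tr has abscissa s and height t, and words such as "vertical" and "slope" will refer to these coordinates. We shall use at most two frames for each leaper.

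A *lens* of length a′ − a is a region

  a ≤ s ≤ a′,  g(s) ≤ t ≤ g(s) + h(s),  (6)

where g and h are continuous and piecewise linear, and the slopes of g lie in [0,γ]. The thickness h is to be concave on [a,a′], positive between a and a′, and zero elsewhere, with slopes of absolute value at most 1/K. The constant K will be chosen shortly.

Since the moves generate Λ, their positive heights have no common factor. So for every H beyond some H₀ ≥ 1, inclusive, there is a *ramp* of rise H, namely a sequence of moves of positive heights whose sum is H. A ramp cannot cross itself. Let d be the height of a cell, and fix one ramp of each rise from H₀ to H₀ + 2d.

Now choose large integers F, K, G, in that order. The first must exceed twice the horizontal extent of each fixed ramp, and the second must satisfy

  K ≥ D,  K − 4F ≥ γK/D + 2.  (7)

Further lower bounds on F and G will appear in the proof of Lemma 4; none of them depends on n or on the lenses. The interval |s − iK| ≤ 2F will be called *landing i*.

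Given finitely many lenses in Q′ with disjoint interiors, we perform Steps L1–L4 in each lens, and then Steps L5 and L6.

**Step L1.** [Draw the profile.] Put f(s) = D⌊g(iK)/D⌋ on landing i, whenever a ≤ iK ≤ a′. Continue the graph of f from each landing to the next by moves v, followed by the necessary number of moves v + Dr. (By (7) this is possible, and the first move is v. We have |f − g| ≤ D(K + 1) between the centers of the first and last landings.)

**Step L2.** [Lay the strands.] For j ≥ 0 let I_j be the interval of integers i with h(iK) ≥ 2j + 2G. If it has least element i and greatest element i′ > i, draw the graph of f + G + 2j from s = iK − F to i′K + F. Also draw the graph of f + G + 2j + 1 from iK + F to i′K − F. These are the two *strands* of loop j.

**Step L3.** [Close the loops.] At each of these two landings, let T be the height of the lower strand. Choose H, with H₀ < H ≤ H₀ + 2d, so that height T + H is the bottom of a row of cells containing no rooms. Put a ramp of rise H on the end of the lower strand and one of rise H − 1 on the end of the upper strand. Join their tops by a straight *roof*, completing an *arch* as in Figure 1.

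**Step L4.** [Erect the stalks.] On the left roof of each loop, choose an edge as near as possible to the center of the landing that is the bottom of a door. The *stalk* is the column of cells that rises from this door, ending at the first room whose center is more than R from the line of the roof. Draw a vertical segment from that center up to the boundary of the lens.

**Step L5.** [Build the maze.] Let X consist of these vertical segments and all points of Q′ not interior to a lens. The *maze* consists of the rooms whose territories meet X, the doors between such rooms, and the stalks without their lowest doors. Choose a spanning tree of the maze and draw its outline.

**Step L6.** [Splice.] In the lowest door of each stalk, erase the top and bottom sides and draw the other two sides.

```
                  | stalk
           _______|_______  roof
          /               \
    ramp /                 \ ramp
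        /                   \______________  upper strand
       /___________________________________  lower strand
  _________________________________________  strands of
  _________________________________________  lower loops
     iK-F         iK       iK+F
```

Figure 1. An arch, drawn schematically in the coordinates of its frame.

**Lemma 4.** *Steps L1–L6 produce a reentrant tour. A lens of area α and length ℓ contributes at least α/κ − O(ℓ + 1) points to it.*

*Proof.* The thickness changes by at most 1 between the centers of consecutive landings, so I_{j+1} contains neither end of I_j. Therefore a landing that carries an arch of loop j carries no part of a higher loop, and only the strands of lower loops. The two ramps of the arch are disjoint and lie over the landing, by the choice of F. Each meets the strands only at its foot. Hence the loops of a lens are disjoint simple polygons.

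Define the *core* of a lens to be the union of its loops and all vertical segments joining two of their points. Along loop j and its stalk we have

  h(s) ≥ 2j + 2G − 1 and t − g(s) = G + 2j + O(1),

with a constant independent of G. The boundaries of a lens have bounded slopes. So if G is large, the core and the stalks lie inside the lens, more than R from its boundary.

The dimensions of a stalk do not depend on F. If F is large, the stalk and the R-neighborhood of its vertical segment therefore lie over the roof, where no part of the core is higher than the roof. It follows that X is more than R from every core. Each cell of the maze is either within R of X or in a stalk strictly above its roof; hence the maze lies on the board and avoids every core.

The set X is connected, since a straight path in Q′ can be diverted around the lenses, and each vertical segment reaches the boundary of a lens. The rooms whose closed territories meet X are consequently connected through doors. The top room of each stalk is one of them. So the maze is connected, and Step L5 yields a simple polygon disjoint from the loops.

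The doors of Step L6 are mutually disjoint, since they lie over different landings or inside different lenses. Each meets the cores only in its bottom side. It meets the maze only in its top side, since the cells touching its bottom corners meet a core and its lateral neighbors are neither rooms nor doors. Thus each splice merges one more loop into a single simple polygon.

Finally, let s be an integer with h(s) ≥ 2j + 2G + 2. Then I_j contains every i with |iK − s| ≤ 2K, so both strands of loop j pass over s. At least h(s) − 2G − 2 points of abscissa s are therefore visited. Sum on s, noting that the integral of h is α/κ. ∎

Let η(n) = n for a supple leaper, and η(n) = n log n for a stiff one.

**Theorem 3.** *Every leaper has a reentrant tour that omits only O(η(n)) accessible squares.*

*Proof.* Let S be any square in Q′ with sides parallel to those of the board. We shall find lenses in S that cover all but O(n) of its area, with Σ(ℓ + 1) = O(η(n)). The theorem follows from Lemma 4 when S = Q′.

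Suppose first that q − p ≤ 2. Use the frame

  v₁ = (−q,−p), r = (1,1), D = p + q, γ = q,

with any nonparallel move as v₂. The sides of S have slopes p and q in this frame. Thus S has the form (6), except that the slopes of h are bounded only by γ. Put m = ⌈γK⌉ and cut S along the curves g + (i/m)h, for 0 < i < m. Their slopes are averages of the slopes of g and g + h, so we obtain m lenses, each of length O(n).

If p = 1, use the frame

  v₁ = (1,−q), r = (0,κ), D = 2q/κ, γ = (q + 1)/κ,

and its mirror image in the line x = y, with v₂ = (−q,1). The diagonals cut S into four triangles. The sides of the top and bottom triangles have slopes (q − 1)/κ, q/κ, and (q + 1)/κ in the first frame, and the same is true of the other two triangles in the second frame. Cut each triangle into m lenses as before.

For a stiff leaper, use flat frames (v₁,r) and (v₁,−r). In the coordinates of the first, tile the plane by translates of the parallelogram with vertices (0,0), (K,1), (2K,0), (K,−1). Group the tiles into nested blocks of 2^i × 2^i tiles. The horizontal diagonal of a block cuts it into two lenses, one for each frame, of length 2^{i+1}K.

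Now take all maximal blocks contained in S, as in Whitney's decomposition [10]. They leave an area of only O(n) uncovered. The parent of a maximal block meets the boundary of S, so there are O(n/2^i) maximal blocks of order i. Each of the O(log n) orders therefore contributes O(n) to Σ(ℓ + 1). ∎

For the knight, Theorem 3 is Knuth's result quoted earlier. (Patterns that become finer toward a boundary, as our blocks do, also arise in the theory of crystal microstructure [8].) Theorems 1, 2, and 3 together answer our first question.

**Corollary 1.** *The longest tour and the longest reentrant tour omit Θ(n) accessible squares if p = 1 or q − p ≤ 2, and Θ(n log n) otherwise.*

## 6. The shape of the backtrack tree.

Let N_k be the number of tours with k moves. (Restricting the first square by symmetry, as in [6], changes N_k by a factor of at most 8.)

**Theorem 4.** *There is a constant C = C(p,q) such that, when δ = b − k satisfies Cη(n) ≤ δ ≤ b/2,*

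  log N_k = Θ(δ log(b/δ)) *for a supple leaper;*  (8)

  log N_k = Θ(δ) *for a stiff leaper.*  (9)

*The upper bounds hold whenever δ ≤ b/2 and N_k > 0.*

*Proof.* We begin with the upper bound in (9). To describe a tour, name its first and last points. Then go through B row by row from the top, recording the edges at A only when A is an end or W(A) contains a flaw. The rows already described show whether a record is due, and when it is not, Lemma 3 supplies the edges.

Each flaw lies in O(1) windows. Fewer than 7δ flaws lie on the board, and only O(n) others lie in the windows of points of B. Since δ ≥ n, the description takes O(δ) bits.

For the upper bound in (8), divide the hinges with rung r into maximal progressions A, A + r, A + 2r, …. By Lemma 2 there are at most δ + 1 progressions for each of at most eight rungs. Mark the first and last point of each progression, noting its role and rung. Mark also the first and last points of the tour and all other turns, noting their edges. These marks determine the tour, which runs straight from each turn to the next.

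By Theorem 1 there are at most 38δ marked points, each with one of a bounded number c of labels. Hence

  N_k ≤ Σ_{m ≤ 38δ} (b choose m) c^m ≤ (b/δ)^{38δ}(1 + cδ/b)^b ≤ (b/δ)^{38δ} e^{cδ},

as required, since b/δ ≥ 2.

For the lower bounds it suffices to count reentrant tours that omit fewer than δ squares. Such a tour has more than k moves and at most 2k, so it is the union of two tours with k moves. There are therefore at most N_k² of them.

First let the leaper be arbitrary. Remove a border of width δ/(8n) from Q′, and fill the remaining square S as in Theorem 3. The resulting tour omits at most δ/2 + O(η(n)) squares, which is less than δ when C is large. The border belongs to X, and for large C it contains Ω(δ) disjoint rings of four rooms and four doors.

Choose three doors from each ring. The chosen doors extend to a spanning tree of the maze, which cannot contain the fourth door of any ring. Different choices give different tours, so log N_k = Ω(δ). This proves (9). It also proves (8) when δ ≥ c₀b, for any fixed c₀ > 0.

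Now let the leaper be supple and δ < c₀b. Carry out Steps L1–L5 with S = Q′, and consider one lens. Its length and greatest thickness are Θ(n). By concavity there is a constant θ > 0 such that I_J has at least θn elements, where J = ⌈θn⌉. Call the corresponding landings *inner*. The lowest J loops pass over all inner landings and have their arches elsewhere.

Every slope of g in our supple dissections is at least 1, and K ≥ D. So each strand enters an inner landing by the move v + Dr and leaves it by the move v. Exchanging these two moves lowers the strand by D over that landing, without changing its number of moves. The exchanges at different landings are independent.

Choose a constant C₁ such that any D loops have at most C₁n/2 points in all, and put

  m = ⌊δ/(C₁n)⌋,  μ = ⌊J/m⌋.

If C is large and c₀ is small, then m ≥ 1 and μ − D + 1 ≥ (b/δ)^{1/2}. Form m groups of μ consecutive loops from the lowest J. Delete the lowest D loops of each group, losing at most δ/2 points. Then, for each group and each inner landing, choose a number from 0 to μ − D, and lower that many of the group's remaining loops at that landing, counting from the bottom.

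The strands stay in strict vertical order at every integer abscissa, since 2D lines were vacated under each group. Hence they do not meet. The altered portions stay in the original core, below any arch over those landings, so they avoid the arches, the stalks, and the maze. We can therefore apply Step L6 to the surviving loops.

This gives at least (μ − D + 1)^{mθn} different reentrant tours, each omitting fewer than δ squares. Since mn = Ω(δ), the lower bound in (8) follows. ∎

**Corollary 2.** *For every leaper, log N_k = Θ(k + log n) when 1 ≤ k ≤ b/2. The whole tree has exp(Θ(n²)) nodes, but its last level has only exp(O(n log n)).*

*Proof.* Clearly N_k ≤ 8^k b. The preceding proof, with δ = ⌊b/2⌋, gives exp(Ω(b)) reentrant tours of more than b/2 moves. Each is a union of ⌈b/k⌉ tours with k moves, so log N_k = Ω(k). Any one of them shows that N_k ≥ b/2. For the last level, insert δ = Θ(η(n)) into the upper bounds of Theorem 4. ∎

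By contrast, a knight that is allowed to cross its path has exp(Θ(n²)) complete tours when n is even [9].

## 7. Remaining questions.

The logarithm in Corollary 1 depends on the board as well as the piece. The proof of Lemma 4 works on any convex board, so even a stiff leaper omits only O(n) squares of a board obtained by magnifying n times the thin parallelogram of Theorem 3. It would be interesting to know exactly which polygons have this property.

We have determined orders of growth only. The constant in (5) is small and those in Section 5 are large, so the results give no useful estimates on boards of ordinary size. We have not shown that the least deficiency divided by η(n) approaches a limit, even for the knight. Finally, on the last O(η(n)) levels of the tree, Theorem 4 gives only upper bounds. In particular it leaves open whether the number of longest uncrossed knight's tours, the quantity that Dawson's puzzle first suggests, grows exponentially with n.
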